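# A REARRANGEMENT THEOREM FOR ITERATIVE PROPORTIONAL FITTING WITH THREE MARGINALS

Claude

*Autonomous unpublished manuscript*

With more than two marginals, the iterative proportional fitting procedure (IPFP) requires a choice of the order in which they are fitted. We ask which sets can occur as its set of limit points. We assume that every marginal is fitted infinitely often, and that some distribution with the given marginals has finite Kullback–Leibler distance from the initial one. For three marginals we show that the marginals of the iterates always converge. For a countable table the limit points therefore form a compact connected set of feasible tables. Nothing more is true in general. We construct one countably infinite three-way table, with structural zeros, whose feasible set is a Hilbert cube and for which every nonempty compact connected subset of this cube is the limit set of some order. In particular, each feasible table of this example is the total variation limit for some order. With four marginals even the convergence of the marginals can fail.

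*Key words and phrases.* Iterative proportional fitting, I-projection, distributions with given marginals, unrestricted products of projections, limit sets.

## 1. Introduction

The IPFP of Deming and Stephan (1940) corrects the marginals of a distribution $\mu$ one at a time. Its purpose is to find the I-projection $\nu^*$ of $\mu$ on the distributions with given marginals. Csiszár (1975) proved that the cyclic procedure does so for finite tables, and Rüschendorf (1995) proved convergence for bivariate densities under regularity conditions. Later bivariate results are due to Nutz and Wiesel (2023) and, for integrable costs, to Brannan and Gerolin (2027). For several marginals, cyclic fitting was treated under boundedness assumptions by Di Marino and Gerolin (2020), Carlier (2022) and Eckstein and Lakhal (2025). Convergence theorems for noncyclic orders in finite dimensions are given by Bauschke and Borwein (1997) and Kostic and Salzo (2021).

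Rüschendorf's analysis starts from two facts that need no regularity: the marginals of the iterates converge, and consecutive iterates come close to each other. Following Csiszár, he points out that the proof of Kullback (1968) is incomplete because the second fact does not give convergence. His own proof then identifies the limit points in the topology of setwise convergence. He closes by proposing the extension to several marginals. In that case the order of fitting is free, and one may ask how much room the gap in Kullback's argument really leaves. *Which sets are limit sets of the IPFP?*

The analogy with alternating projections suggests that only $\{\nu^*\}$ occurs. In Hilbert space, iterated orthogonal projections on finitely many subspaces, each used infinitely often, converge weakly to the projection on the intersection [Amemiya and Ando (1965)]. Norm convergence can fail [Paszkiewicz (2012), Kopecká and Müller (2014), Kopecká and Paszkiewicz (2017)], even for conditional expectations [Komisarski (2017)]. For probabilities on a countable set, however, weak and norm convergence coincide.

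We show that the analogy fails. For three marginals the two basic facts survive in every order, and for a suitable countable table they are the only restrictions on the limit set. As in Riemann's theorem on conditionally convergent series, the order alone can produce any feasible limit, or divergence. For four marginals the first fact fails as well.

Several ideas in the proofs are borrowed. The use of many small moves of quadratically small cost, on separated time scales, comes from the Hilbert space counterexamples just cited. The encoding of linear equations by three marginals is in the spirit of De Loera and Onn (2006). The selection of a step of small cost in Lemma 5.1 adapts Hilbert space arguments of Jones (1987) and Sakai (1995).

## 2. The procedure with an arbitrary order

Let $\mu$ be a probability on a product $E=E_1\times\dots\times E_d$ of measurable spaces, and let $\nu_i$ be a probability on $E_i$. The $i$th marginal of a measure $\sigma$ is written $\sigma_i$. Let $M$ be the set of probabilities with marginals $\nu_1,\dots,\nu_d$. The elements of $F=\{\nu\in M;\ \nu\ll\mu\}$ are called *feasible*.

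For finite measures $\sigma=f\pi$ put
$$I(\sigma|\pi)=\int(f\ln f-f+1)\,d\pi,\quad \chi^2(\sigma|\pi)=\int(f-1)^2d\pi,\quad H(\sigma,\pi)^2=\int(\sqrt f-1)^2d\pi .$$
The Hellinger distance $H$ is a metric, and it decreases on passing to marginals. For masses at most 2 it bounds the total variation distance by $\|\sigma-\pi\|\le3H(\sigma,\pi)$. Moreover,
$$H^2\le I\le\chi^2,\qquad\text{and}\qquad \chi^2\le4H^2\ \text{ if }\sigma\le\pi. \tag{2.1}$$

Throughout we assume

(A0) $I(\nu|\mu)<\infty$ for some $\nu\in M$.

Then $I(\cdot|\mu)$ has a unique minimizer $\nu^*$ on $M$ [Csiszár (1975), Theorem 2.1].

An *order* is a sequence $(i_l)_{l\ge1}$ in $\{1,\dots,d\}$ that contains every index infinitely often. The corresponding IPFP is
$$\mu^{(0)}=\mu,\qquad \mu^{(l)}=e^{\lambda_l}\mu^{(l-1)},\qquad \lambda_l(x)=\ln\frac{d\nu_i}{d\mu_i^{(l-1)}}(x_i),\quad i=i_l .$$
We call $\delta_l=I(\mu^{(l)}|\mu^{(l-1)})$ the *cost* of step $l$ and put $S_l=\delta_1+\dots+\delta_l$. The chain rule gives Csiszár's identity
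$$I(\nu|\mu)=I(\nu|\mu^{(l)})+S_l,\qquad\nu\in M. \tag{2.2}$$
By induction, the recursion is therefore well defined and $S_\infty\le I(\nu^*|\mu)$.

Once every index has been used, $\mu_i^{(l)}$ and $\nu_i$ are equivalent. Dropping finitely many steps, we assume this from the start. Then
$$\delta_l=\int\psi(\lambda_l)\,d\nu_{i_l},\qquad\psi(x)=e^{-x}-1+x .$$
These formulas remain valid if $\mu$ is multiplied by a positive constant, and the later iterates do not change. Since $\sup_x(sx-\psi(x))=(1-s)\ln(1-s)+s\le s^2$, we have
$$|sx|\le\psi(x)+s^2,\qquad|s|\le1,\ x\in\mathbb R. \tag{2.3}$$

Our main tool is a version of (2.2) for measures whose marginals are only approximately correct. It is related to the mirror descent inequality of Léger (2021).

**Lemma 2.1.** *Let $i=i_l$, let $\sigma$ be a finite measure with $\sigma_i=s\nu_i$, and put $\chi=\chi^2(\sigma_i|\nu_i)$. Suppose that $I(\sigma|\mu^{(l)})$ or $I(\sigma|\mu^{(l-1)})$ is finite.*

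(a) *If $|s-1|\le1$, then $|I(\sigma|\mu^{(l)})-I(\sigma|\mu^{(l-1)})|\le2\delta_l+\chi$.*

(b) *If $|s-1|\le\frac12$, then $I(\sigma|\mu^{(l)})+\frac12\delta_l\le I(\sigma|\mu^{(l-1)})+2\chi$.*

**Proof.** As $\delta_l<\infty$, we have $\lambda_l\in L^1(\nu_i)$, and
$$I(\sigma|\mu^{(l)})=I(\sigma|\mu^{(l-1)})-\delta_l+\int(1-s)\lambda_l\,d\nu_i .$$
Apply (2.3) to $1-s$ for (a), and to $2(1-s)$ for (b). □

## 3. Limit sets of the IPFP

We speak of a *table* if all $E_i$ are countable. For probabilities on a table, cellwise, setwise and total variation convergence are the same. The *limit set* of an order is the set of limit points of $(\mu^{(l)})$. A *continuum* is a nonempty compact connected set.

**Theorem 3.1.** *Let $d=3$ and assume* (A0). *For every order the following hold:*

(a) $\|\mu_i^{(l)}-\nu_i\|\to0$ *for $i=1,2,3$;*

(b) *in the case of a table, the limit set is a continuum contained in $F$.*

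The main result is a converse.

**Theorem 3.2.** *There are a three-way table $\mu$ and marginals $\nu_1,\nu_2,\nu_3$ with the following properties:*

(a) *$F$ is affinely homeomorphic to the Hilbert cube $[-1,1]^{\mathbb N}$, and $I(\cdot|\mu)$ is bounded on $F$;*

(b) *every continuum contained in $F$ is the limit set of some order.*

By Theorem 3.1(a) the iterates are relatively compact, so a limit set with one point means convergence. Also, every compact metric space embeds in the Hilbert cube. This gives the following corollary.

**Corollary 3.3.** *For the table of Theorem 3.2, every feasible table is the total variation limit of the IPFP for some order. For another order all feasible tables are limit points. Every metrizable continuum is homeomorphic to a limit set.*

Theorem 3.1 does not extend to four marginals.

**Theorem 3.4.** *There are a four-way table satisfying* (A0), *with exactly one feasible element, and an order for which the limit set is a nondegenerate segment and $(\mu_4^{(l)})$ does not converge.*

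## 4. Construction of the table and of the orders

We describe a table by a countable set of cells with three partitions that together separate the cells. The members of the $i$th partition are the *$i$-blocks*, and they are the points of $E_i$. A cell is identified with the triple of blocks containing it. All other triples are structural zeros. A strictly positive probability $\nu$ on the cells determines the target marginals, so a step with index $i$ rescales every $i$-block $B$ to mass $\nu(B)$.

The table is a union of components. We first describe one component, which depends on an integer $N\ge N_0$ and on numbers $\alpha_n$, $n>N$.

Three absolute constants will be fixed, in this order: a large $Q$, a small $\eta$, and a large $N_0\ge4Q/\eta$. Estimates that hold for all large $n$ are used for $n\ge N_0$. The letter $C$ denotes constants independent of $Q,\eta,N_0$ and of the component. Put
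$$j_n=24n^2,\qquad L_r=2^{r^2},\qquad p_k=1+1/k .$$

*Working cells.* These are the triples $(e,j,q)$ with *side* $e=\pm1$, *level* $j\ge10$ and *position* $q\in\{1,\dots,6\}$. Order the pairs $(j,q)$ lexicographically. The *core* $W_N$ consists of the cells with $(j,q)\le(j_N,5)$. For $n>N$, the *room* $W_n$ consists of those with $(j_{n-1},6)\le(j,q)\le(j_n,5)$.

Each room has four *light* cells, its entrances $a_n^e=(e,j_{n-1},6)$ and its exits $z_n^e=(e,j_n,4)$. Put
$$\nu(a_n^e)=p_{2n-1}2^{-j_{n-1}},\qquad\nu(z_n^e)=p_{2n}2^{-j_n},$$
and $\nu(e,j,q)=j2^{-j}$ for all other working cells. The *state* of $c=(e,j,q)$ under a measure $\sigma$ is
$$y_c=(-1)^q2^j\bigl(\sigma(c)-\nu(c)\bigr).$$
Thus $a_n^e$ is empty in state $-p_{2n-1}$, and $z_n^e$ is empty in state $-p_{2n}$. Neither can have a smaller state.

*Blocks.* For each side and level, the pairs of positions $\{1,2\},\{3,4\},\{5,6\}$ are 1-blocks and $\{2,3\},\{4,5\},\{6,1\}$ are 2-blocks. We call them *links*. For $n\ge N$, the four links of level $j_n$ that contain position 6 form *gate* $n$.

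The 3-blocks are the following:

- the *gears* $\{(e,j,6),(e,j+1,1),(e,j+1,3)\}$;
- the *anchor* $\{(+,10,1),(-,10,1)\}$;
- for each $n>N$, the *regulator*
$$\{(+,j_{n-1},5)\}\cup\{(+,j,2);\ j\in J_n^+\}\cup\{(-,j,5);\ j\in J_n^-\};$$
- the *remainder*, which contains all other working cells.

Here $\alpha_n\in(0,1)$ is a multiple of $2^{j_{n-1}-j_n}$, and $J_n^\pm\subset\{j_{n-1}+1,\dots,j_n\}$ are given by the binary expansions
$$\sum_{j\in J_n^+}2^{-j}=\alpha_n2^{-j_{n-1}},\qquad\sum_{j\in J_n^-}2^{-j}=(1-\alpha_n)2^{-j_{n-1}}.$$

Let $j(B)$ be the smallest level in a block $B$. The sum of $\sigma(c)-\nu(c)$ over the working cells of $B$ equals $\pm2^{-j(B)}$ times
$$\begin{aligned}
&y_c-y_{c'}&&\text{for a link }\{c,c'\},\\
&y_{e,j,6}-\tfrac12(y_{e,j+1,1}+y_{e,j+1,3})&&\text{for a gear},\\
&y_{+,10,1}+y_{-,10,1}&&\text{for the anchor},\\
&\alpha_n\bar y^+-(1-\alpha_n)\bar y^--y_{+,j_{n-1},5}&&\text{for regulator }n,
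\end{aligned}\tag{4.1}$$
where $\bar y^e$ is a weighted average of states on side $e$ of $W_n$.

*Ballast.* For $n>N$, give *rank* $6n$ to the blocks contained in $W_n$ and rank $6n+2$ to regulator $n$. For $n\ge N$, give rank $6n+10$ to the links of gate $n$. Only the remainder and the blocks contained in the core have no rank.

To each block $B$ of rank $r$ add one *ballast* cell of $\nu$-mass $4^{-j(B)}L_r$. In the other two partitions this cell is a block by itself.

There are $O(r)$ blocks of rank $r$, and their levels are $\frac23r^2+O(r)$. The ballast of such a block is thus $2^{-r^2/3+O(r)}$, while its working cells have mass $2^{-2r^2/3+O(r)}$. In particular,
$$4^{-j(B)}L_r\le\nu(B)\le2\cdot4^{-j(B)}L_r . \tag{4.2}$$
Blocks in the core satisfy the upper bound with $r=6N$.

The cells defined so far have total mass less than $\frac13$. Add a ballast cell to the remainder in the same way, with the mass that makes $\nu$ a probability. The three partitions separate the cells, and $\sum\nu(c)\ln(1/\nu(c))\le C$.

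*The initial measure.* Let $\mu=\nu$ except in two cells:
$$\mu(z_{N+1}^e)=\nu(z_{N+1}^e)\exp(-Q2^{j_{N+1}}),\qquad e=\pm1 .$$

When we define a measure by its states, the ballast cells always keep their $\nu$-mass. Let $\nu^t$ have state $et$ in all working cells of side $e$.

**Lemma 4.1.** *The feasible measures of a component are the $\nu^t$ with $|t|\le1$. They satisfy $|I(\nu^t|\mu)-2Q|\le C$, and the I-projection is $\nu^0=\nu$. For every order and every $l$,*
$$S_l\le3Q,\qquad\sum_c\nu(c)\ln\frac1{\mu^{(l)}(c)}\le CQ. \tag{4.3}$$

**Proof.** Feasibility fixes the ballast cells and makes the expressions (4.1) vanish. The links, the gears and the anchor then force the form $\nu^t$. Conversely, $\nu^t$ makes all expressions (4.1) vanish and has total mass 1, so the remainder also has the correct mass. Since $p_k\downarrow1$, it is nonnegative exactly when $|t|\le1$.

The total $\nu^t$-mass of the two modified cells does not depend on $t$. Hence
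$$I(\nu^t|\mu)=I(\nu^t|\nu)+2p_{2N+2}Q+\mu(E)-1,$$
and $I(\nu^t|\nu)\le Ct^2$ by (2.1). For large $Q$, (4.3) now follows from (2.2). □

*The whole table.* Take the disjoint union of components numbered $m=0,1,\dots$, where component $m$ has $N=N_0+m$ and weight $2^{-m-1}$. Normalize $\mu$. Different components share no block, so the IPFP runs on each of them separately. Quantities that refer to one component are always computed without its weight.

By Lemma 4.1, $F$ consists of the tables $\nu^{\mathbf t}$, $\mathbf t\in[-1,1]^{\mathbb N}$. The distance $\|\nu^{\mathbf s}-\nu^{\mathbf t}\|$ is a constant multiple of $\sum_m2^{-m}|s^{(m)}-t^{(m)}|$. This proves Theorem 3.2(a).

For each component put
$$\tau_n=(1-2\alpha_n)p_{2n}\quad(n>N),\qquad\tau_n=0\quad(N_0\le n\le N),$$
and let $\boldsymbol\tau_n$ be the vector of these numbers over all components. Let $\mathcal D$ be the countable set of finitely supported sequences of rationals in $(-1,1)$. For $n>N$, the available values of $\tau_n$ come within $2^{-n}$ of every point of $[-1,1]$. We can therefore choose the $\alpha_n$ so that every element of $\mathcal D$ is a limit point of $(\boldsymbol\tau_n)$ in the supremum norm $|\cdot|_\infty$. The table is now fixed.

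*The orders.* Our orders consist of *stages* $n=N_0+1,N_0+2,\dots$. Each stage is declared *short* or *long* and has two phases.

- Phase I repeats the word $123$ at most $T$ times, where $T=L_{6n+1}$ in a short stage and $T=L_{6n+3}$ in a long stage.
- Phase II repeats the word $12$ at most $T=L_{6n+11}$ times.

At most $n$ components have $N<n$. By (4.3), among the first $T$ repetitions there is one whose cost, summed over these components, is at most $3Qn/T\le n^2/T$. The phase ends with the first such repetition. An order is thus determined by its set of long stages.

**Proposition 4.2.** *Let $N_0=n_0<n_1<\cdots$, put $\mathbf t_k=\boldsymbol\tau_{n_k}$, and suppose that*
$$\sum_{k\ge0}|\mathbf t_{k+1}-\mathbf t_k|_\infty^2\le\eta,\qquad|\mathbf t_{k+1}-\mathbf t_k|_\infty^2+\frac Q{n_k}\le\eta\,(1-|\mathbf t_{k+1}|_\infty)\quad(k\ge0). \tag{4.4}$$
*Let $n_1,n_2,\dots$ be the long stages, and let $l_k$ be the last step of Phase I of stage $n_k$. Then*
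$$\max_{l_k\le l\le l_{k+1}}\|\mu^{(l)}-\nu^{\mathbf t_{k+1}}\|\to0\qquad(k\to\infty).$$

The following picture may help in reading the proof. The two depleted cells store a divergence of about $2Q$ on very little mass. Since the $p_k$ decrease, Phase II moves the depletion through a gate and Phase I moves it through the next room. The ballast of the gates keeps it from flowing back. In a long stage the regulator has time to act, and it forces the core and the earlier rooms to agree with $\nu^{\tau_n}$. Changing $t$ by $h$ in this way uses up only $O(h^2)$ of the store, so a path of infinite length can be followed.

## 5. Proofs and final remarks

We begin with the general statement.

**Lemma 5.1.** *Suppose that every index used in steps $m+1,\dots,n$ occurs among any $w$ consecutive ones of these steps. Then $\|\mu^{(n)}-\mu^{(m)}\|^2\le C_w(S_n-S_m)$, where $C_w$ depends only on $w$.*

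**Proof.** Put $S=S_n-S_m$. If $n-m<2w$, use (2.1) and the triangle inequality. Otherwise the second half of the steps contains a set $U$ of $w$ consecutive steps of total cost $\varepsilon\le4wS/(n-m)$. Let $\sigma=\min_{h\in U}\mu^{(h)}$. For $h\in U$,
$$H(\sigma,\mu^{(h)})^2\le\sum_{h'\in U}H(\mu^{(h')},\mu^{(h)})^2\le w^2\varepsilon .$$
By (2.1), $I(\sigma|\mu^{(h)})\le4w^2\varepsilon$.

For each index $i$ in use, $\nu_i=\mu_i^{(h)}$ for some $h\in U$. Hence $\sigma_i\le\nu_i$ and $\chi^2(\sigma_i|\nu_i)\le4w^2\varepsilon$. Apply Lemma 2.1(a) forward and backward from $U$. This gives
$$I(\sigma|\mu^{(l)})\le2S+4w^2\varepsilon(n-m+1)\le C_wS,\qquad m\le l\le n. \tag{5.1}$$
The assertion follows from (2.1). □

**Proof of Theorem 3.1.** (a) Fix $i$, and let $m\le l$ be the last step with index $i$. Steps $m+1,\dots,l$ use at most two indices. An immediate repetition of an index has no effect, so we may assume that they alternate. Lemma 5.1 with $w=2$ gives
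$$\|\mu_i^{(l)}-\nu_i\|^2\le\|\mu^{(l)}-\mu^{(m)}\|^2\le C(S_\infty-S_m).$$
The right side tends to 0 because $m\to\infty$ with $l$.

(b) By (a) the iterates are tight, hence relatively compact in total variation, and their limit points lie in $F$. Also $\|\mu^{(l)}-\mu^{(l-1)}\|\to0$. The limit set of a relatively compact sequence with this property is a continuum. □

For Proposition 4.2 we fix one component. The next lemma describes the iterate at the end of a phase.

**Lemma 5.2.** *Let $n>N$, let $\pi$ be the iterate at the end of a phase of stage $n$, and let $y^e$ be the state of $z_n^e$ under $\pi$.*

(a) *After Phase I, all states on side $e$ of $W_n$ are within $2^{-5n}$ of $y^e$, and $\pi(a_n^e)\ge2^{-j_{n-1}}/(8n^2)$.*

(b) *After Phase I of a long stage, all states on side $e$ of $W_N\cup\dots\cup W_{n-1}$ are within $2^{-5n}$ of $e(\alpha_ny^+-(1-\alpha_n)y^-)$.*

(c) *After Phase II, $\pi(z_n^e)\ge2^{-j_n}/(8n^2)$.*

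**Proof.** Write $T=L_{r+1}$, so that $r$ is $6n$, $6n+2$ or $6n+10$. Each marginal used in the phase was exact at some point of the last repetition. By the stopping rule and (2.1),
$$H(\pi_i,\nu_i)^2\le\varepsilon:=2n^2/T \tag{5.2}$$
for these indices $i$. Their blocks therefore satisfy $|\pi(B)-\nu(B)|\le2\sqrt{\varepsilon\nu(B)}+\varepsilon$. The same bound holds for the ballast cell of $B$, since it is a block for another index in use.

Suppose in addition that $j(B)\le j_n$, and that $B$ has rank at most $r$ or lies in the core. By (4.2), its expression in (4.1) has absolute value at most
$$Cn\sqrt{L_r/L_{r+1}}+2^{j_n+1}\varepsilon\le Cn2^{-6n}.$$
Adding these errors along the links and gears of at most $j_n$ levels gives a total of at most $Cn^32^{-6n}\le2^{-5n}$.

For (a), use the blocks contained in $W_n$. Since $y^e\ge-p_{2n}$, we obtain
$$2^{j_{n-1}}\pi(a_n^e)\ge p_{2n-1}-p_{2n}-2^{-5n}\ge1/(8n^2).$$

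For (b), use also regulator $n$ and the blocks contained in $W_N\cup\dots\cup W_{n-1}$. The gates among them have rank at most $6n-2$.

For (c), use the links of level $j_n$, including gate $n$. They show that $y^e$ is within $2^{-5n}$ of the state of $a_{n+1}^e$, which is at least $-p_{2n+1}$. Thus $2^{j_n}\pi(z_n^e)\ge p_{2n}-p_{2n+1}-2^{-5n}\ge1/(8n^2)$. □

We compare the iterates with the following nonnegative measures, where $|t|\le1$ and $n>N$.

- In Phase I of stage $n$ we use $\sigma_n^t$. It has state $et$ on side $e$ of $W_N\cup\dots\cup W_{n-1}$, state $-p_{2n}$ on $W_n$, and state 0 elsewhere.
- In Phase II of stage $n$ we use $\rho_n^t$. It has state $et$ on side $e$ of the levels below $j_n$, state $-p_{2n+1}$ on level $j_n$, and state 0 elsewhere.
- Before stage $N+1$ we use $\rho_N^t$. It has state $et$ on side $e$ of the levels up to $j_N$, state $-p_{2N+2}$ in positions $1,\dots,5$ of level $j_{N+1}$, and state 0 elsewhere.

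Let $V=I(\sigma|\mu^{(l)})$, where $\sigma$ is the current comparison measure, and let $S=S_l$.

**Lemma 5.3.** (a) *Before stage $N+1$ we have $V+S/2\le Ct^2+2^{-N}$.*

(b) *For $n>N$, each of the following increases $V+S/2$ by at most $CQ/n^2$:*

- *the change from $\rho_{n-1}^t$ to $\sigma_n^t$;*
- *any initial part of Phase I of stage $n$, provided that $t=\tau_n$ if the stage is long;*
- *the change from $\sigma_n^t$ to $\rho_n^t$;*
- *any initial part of Phase II of stage $n$.*

**Proof.** All states of the comparison measures are bounded by 2. So if a block $B$ of rank $r$ has the wrong mass, the error is at most $C2^{-j(B)}$. By (4.2), its relative error is below $\frac12$, and it contributes at most $C/L_r$ to the quantity $\chi$ of Lemma 2.1.

The measures $\sigma_n^t$ and $\rho_{n-1}^t$ agree with the feasible $\nu^t$ below level $j_{n-1}$. For them the remainder has an error of at most $C2^{-j_{n-1}}$, and it contributes at most $C4^{-j_{n-1}}\le1/L_{6n+10}$.

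(a) By (2.1), initially $V\le Ct^2+C2^{-j_{N+1}}$. The only 1-blocks and 2-blocks with wrong $\rho_N^t$-mass are those of gate $N+1$, of rank $6N+16$. The 3-blocks with wrong mass are the remainder and a bounded number of blocks of rank at least $6N+6$. Before stage $N+1$ there are at most $CL_{6N+11}$ steps, and at most $CL_{6N+3}$ of them have index 3. By Lemma 2.1(b) they increase $V+S/2$ by at most $C2^{-12N}$.

(b) The first two marginals of $\rho_n^t$ are exact, so Phase II does not increase $V+S/2$.

By (4.1), $\sigma_n^t$ can give wrong mass only to gates $n-1$ and $n$, regulators $n$ and $n+1$, and the remainder. Regulator $n$ has rank $6n+2$, and it has the correct mass if $t=\tau_n$. The other ranks are at least $6n+4$. By Lemma 2.1(b), Phase I adds at most $CL_{6n+1}/L_{6n+2}$ in a short stage and at most $CL_{6n+3}/L_{6n+4}$ in a long one. Both are at most $C2^{-12n}$.

Now let $\sigma$ be replaced by $\sigma'$ while the iterate is $\pi$. With $\varphi(x)=x\ln x-x$, the change in $V$ is
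$$\sum_c(\sigma'(c)-\sigma(c))\ln\frac1{\pi(c)}+\sum_c\bigl(\varphi(\sigma'(c))-\varphi(\sigma(c))\bigr).$$
Only working cells of level at least $j_{n-1}$ change, so the second sum is at most $2^{-n}$. Since $\pi(c)\le1$, in the first sum we need only consider cells that gain mass. They are of three kinds.

1. A cell that is not light gains at most $4\cdot2^{-j}\le C\nu(c)/n^2$.
2. The cells $a_n^e$ in the first change (if $n>N+1$), and $z_n^e$ in the second, start empty and gain at most $\nu(c)/n^2$.
3. The cells $z_{n-1}^e$ in the first change (if $n>N+1$), and $a_n^e$ in the second, gain at most $C2^{-j_{n-1}}$.

By (4.3), the first two kinds contribute at most $CQ/n^2$. By Lemma 5.2(c) and (a), the third kind contributes at most $Cj_{n-1}2^{-j_{n-1}}$. □

The next lemma shows that after Phase I of a long stage the parameter $t$ can be changed at quadratic cost.

**Lemma 5.4.** *Let stage $n>N$ be long, with $t=\tau_n\in(-1,1)$, and let $\pi$ be the iterate at the end of its Phase I. Suppose that $S\le2$ and $I(\sigma_n^t|\pi)\le1-|t|$ at that time. If $Q$ is large enough, then the states of $\pi$ and $\sigma_n^t$ differ by at most $2^{-4n}$ on $W_N\cup\dots\cup W_n$, and*
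$$I(\sigma_n^{t'}|\pi)\le C(t'-t)^2+2^{-n}\qquad\text{for all }|t'|\le1. \tag{5.3}$$

**Proof.** Put $\sigma=\sigma_n^t$. Every working cell $c$ other than $z_n^\pm$ satisfies $\sigma(c)\ge2^{-j}/j$, where $j$ is its level.

*Step 1: both exits are almost empty.* Lemma 4.1 and (2.2) give
$$2Q-C\le I(\nu^1|\pi)\le\sum_c\nu^1(c)\ln\frac1{\pi(c)}. \tag{5.4}$$
Let $I_c$ be the contribution of cell $c$ to $I(\sigma|\pi)$. For $c\ne a_n^\pm,z_n^\pm$ we have
$$\ln\frac1{\pi(c)}\le\ln\frac1{\sigma(c)}+1+\frac{I_c}{\sigma(c)},\qquad\frac{\nu^1(c)}{\sigma(c)}\le\frac3{1-|t|}.$$
By the hypothesis on $I(\sigma|\pi)$, these cells contribute at most $C$ to (5.4). So do $a_n^\pm$, by Lemma 5.2(a). Since $\nu^1(z_n^-)\le\nu(z_n^-)/n$, (4.3) bounds the contribution of $z_n^-$ by $CQ/n\le C$. What is left is
$$3\cdot2^{-j_n}\ln\frac1{\pi(z_n^+)}\ge2Q-C .$$
We fix $Q$ so that the right side is at least 3. Then $\pi(z_n^+)\le\exp(-2^{j_n})$. The same argument with $\nu^{-1}$ applies to $z_n^-$.

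*Step 2: the core and the rooms up to $n$.* By Step 1, both $y^+$ and $y^-$ are within $2^{-5n}$ of $-p_{2n}$. Lemma 5.2(a), (b) and the definition of $\tau_n$ give the assertion about states. In particular, $\pi(c)\ge2^{-j}/(2j)$ on $W_N\cup\dots\cup W_n$, except at $z_n^\pm$. By (2.1), this set contributes to $I(\sigma_n^{t'}|\pi)$ at most
$$C\sum_jj2^{-j}\bigl(|t'-t|+2^{-4n}\bigr)^2+\pi(z_n^+)+\pi(z_n^-)\le C(t'-t)^2+2^{-3n}.$$

*Step 3: the ballast.* The last two steps have indices 2 and 3. The ballast cells of 1-blocks and 2-blocks therefore have their correct mass. The ballast cell of a 3-block $B$ had its correct mass, which is at least $\nu(B)/2$, before the last step $l$. Hence the value $\lambda$ of $\lambda_l$ on $B$ is at most $\ln2$, and this cell contributes at most $\nu(B)\psi(-\lambda)\le C\nu(B)\psi(\lambda)$. The total is at most $C\delta_l\le2^{-3n}$, by the stopping rule.

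*Step 4: the later rooms.* On $D=\bigcup_{m>n}W_m$ we have $\sigma_n^{t'}=\nu=\mu$. The contribution of $D$ is therefore at most
$$\pi(D)+\sum_h\sum_B\nu(B\cap D)|\lambda_h(B)|, \tag{5.5}$$
where $h$ runs over all steps so far and $B$ over the $i_h$-blocks. The 1-blocks that meet $D$ have total $\nu$-mass at most $2^{-4n}$, so $\pi(D)\le2^{-3n}$ by (5.2).

Every block that meets $D$ is the remainder or has rank at least $6n+6$. Consequently $s=2^{4n}\nu(B\cap D)/\nu(B)\le1$, and by (4.2)
$$\sum_B\frac{\nu(B\cap D)^2}{\nu(B)}\le Cj_n^24^{-j_n}+C\sum_{r\ge6n+6}\frac{r^5}{L_r}\le\frac{Cn^5}{L_{6n+6}}.$$
Inequality (2.3) gives
$$\nu(B\cap D)|\lambda_h(B)|\le2^{-4n}\nu(B)\psi(\lambda_h(B))+2^{4n}\frac{\nu(B\cap D)^2}{\nu(B)}.$$
At most $CL_{6n+5}$ steps have been made. The double sum in (5.5) is thus at most $2^{-4n}S+Cn^52^{-8n}\le2^{-3n}$.

Adding the bounds of Steps 2, 3 and 4 gives (5.3). □

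**Proof of Proposition 4.2.** Fix a component, and let $t_k$ be its coordinate of $\mathbf t_k$. Let $k_0$ be the last index with $n_{k_0}\le N$, so that $t_{k_0}=0$. Use the comparison measures with parameter $t_{k_0+1}$ from the start until step $l_{k_0+1}$. For $k>k_0$, use the parameter $t_{k+1}$ from step $l_k$ until step $l_{k+1}$.

We claim that while the parameter is $t_{k+1}$,
$$V\le C\Bigl((t_{k+1}-t_k)^2+\frac Q{n_k}\Bigr),\qquad V+\frac S2\le C\Bigl(\sum_{h\le k}(t_{h+1}-t_h)^2+\frac Q{N_0}\Bigr). \tag{5.6}$$
For $k=k_0$ this follows from Lemma 5.3.

Suppose that (5.6) holds up to $k-1$. If $\eta$ is small enough, (4.4) gives $V\le1-|t_k|$ and $S\le2$ at step $l_k$. Lemma 5.4 then applies, and after the change of parameter
$$V\le C(t_{k+1}-t_k)^2+2^{-n_k}.$$
By Lemma 5.3(b), the further increase until step $l_{k+1}$ is at most $\sum_{n\ge n_k}CQ/n^2$. This gives the first bound in (5.6). The second follows by adding all increases of $V+S/2$ since the start. The constants come directly from Lemmas 5.3 and 5.4, so they do not depend on $k$.

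By (5.6), $V\to0$. The comparison measures of stage $n$ are within $C2^{-j_{n-1}}$ of $\nu^t$ in total variation. With (2.1), this proves the assertion for each component. Since the weights are summable, it holds for the whole table. □

**Proof of Theorem 3.2.** Part (a) was proved in Section 4. For (b), let $K\subset[-1,1]^{\mathbb N}$ be a continuum, with the metric induced by total variation. For each $r$ there is a finite $1/r$-dense sequence in $K$, starting at any given point of $K$, whose consecutive distances are below $1/r$. Concatenate such sequences, and approximate their terms by elements of $\mathcal D$ with errors tending to 0. We obtain a sequence in $\mathcal D$ whose limit set is $K$ and whose consecutive distances tend to 0.

Put two zero vectors in front, and insert sufficiently many equally spaced points between consecutive terms. This does not change the limit set. The new sequence $(\mathbf s_k)_{k\ge0}$ lies in $\mathcal D$ and satisfies
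$$\sum_k|\mathbf s_{k+1}-\mathbf s_k|_\infty^2\le\frac\eta4,\qquad|\mathbf s_{k+1}-\mathbf s_k|_\infty^2\le\frac\eta4(1-|\mathbf s_{k+1}|_\infty).$$

Choose $n_1<n_2<\cdots$ with $Q/n_k\le\frac\eta4(1-|\mathbf s_{k+1}|_\infty)$. For $k=0$ this inequality holds because $\mathbf s_1=0$. By the choice of the $\alpha_n$, we can at the same time make $|\boldsymbol\tau_{n_k}-\mathbf s_k|_\infty$ as small as we like for each $k$. Let these errors tend to 0 and be so small that (4.4) holds. By Proposition 4.2, the limit set is $\{\nu^{\mathbf t};\ \mathbf t\in K\}$. □

**Proof of Theorem 3.4.** Take only the component with $N=N_0$. Add a fourth partition, consisting of the cell $c_0=(+,10,2)$ and its complement, with target masses given by $\nu$. Since $\nu^t(c_0)=2^{-10}(10+t)$, the only feasible table is $\nu$.

As in the last proof, choose long stages satisfying (4.4) such that $|t_k|\le\frac34$ and $(t_k)$ has limit set $[0,\frac12]$. Put $\theta_k=|t_k|+2^{-n_k}$, and choose an infinite set $G$ of positive integers with $\sum_{k\in G}\theta_k\le\eta$. For $k\in G$, insert one step with index 4 just before Phase II of stage $n_k$, after the comparison measure has been changed. Let $S$ count only the costs of the other steps.

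We repeat the induction in the proof of Proposition 4.2. By Lemma 5.4, the state of $c_0$ before an inserted step is at most $\theta_k$ in absolute value. This step thus has $\sup|\lambda|\le C\theta_k$. It changes $I(\sigma|\cdot)$ by at most $C\theta_k$ for every $\sigma$ of mass at most 2. The inserted steps enter the preceding arguments in three places.

1. Identity (2.2) for the measures $\nu^t$ now holds up to an error $C\eta\le1$. This is absorbed in (4.3) and (5.4).
2. The bound (5.5) gains a term $C\eta\,\nu(D)\le2^{-3n}$.
3. The first bound in (5.6) gains $C\theta_k$ for $k\in G$, and the second gains $C\eta$. Since $1-|t_k|\ge\frac14$, the hypotheses of Lemma 5.4 still hold for small $\eta$.

Thus again $V\to0$, and the limit set is $\{\nu^t;\ 0\le t\le\frac12\}$. In particular, $\mu^{(l)}(c_0)$ does not converge. □

**Remarks.**

(a) The effect is caused by long waiting times for one marginal. Suppose that every index occurs among any $w$ consecutive steps. Lemma 5.1 then gives a total variation limit $\bar\mu\in M$. As $n\to\infty$, the measure $\sigma$ in (5.1) tends to $\bar\mu$, so lower semicontinuity gives $I(\bar\mu|\mu^{(m)})\le C_w(S_\infty-S_m)$. By (2.2), $I(\bar\mu|\mu)=S_\infty\le I(\nu^*|\mu)$, and hence $\bar\mu=\nu^*$. In our tables the cyclic order therefore finds the I-projection.

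(b) For two marginals, under the assumptions of Rüschendorf (1995), $\nu^*$ is the only feasible measure with a product density with respect to $\mu$. In Theorem 3.2 every feasible table has such a density. To see this, consider the equations
$$f_1(x_1)+f_2(x_2)+f_3(x_3)=\ln\bigl(\nu^{\mathbf t}(x)/\mu(x)\bigr),$$
one for each cell $x$. Every finite subsystem is solvable, because $\nu^{\mathbf t}$ is a limit of iterates. Each equation has finitely many unknowns, so the whole system is solvable. This is related to the observation of Simons (1977) that the expectation of a sum of three nonintegrable random variables is not determined by their marginals.

(c) Replacing each point $x\in E_i$ by an interval of length $\nu_i(\{x\})$ turns the tables into piecewise constant densities on the unit cube, with uniform target marginals. The same limit sets thus occur for densities.

(d) The construction uses structural zeros. We have not shown that Theorem 3.2 holds for a strictly positive table.

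## References

AMEMIYA, I. and ANDO, T. (1965). Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* **26** 239–244.

BAUSCHKE, H. H. and BORWEIN, J. M. (1997). Legendre functions and the method of random Bregman projections. *J. Convex Anal.* **4** 27–67.

BRANNAN, Z. and GEROLIN, A. (2027). Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181.

CARLIER, G. (2022). On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM J. Optim.* **32** 786–794.

CSISZÁR, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

DE LOERA, J. A. and ONN, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17** 806–821.

DEMING, W. E. and STEPHAN, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.* **11** 427–444.

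DI MARINO, S. and GEROLIN, A. (2020). An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *J. Sci. Comput.* **85** 27.

ECKSTEIN, S. and LAKHAL, A. (2025). Exponential convergence of general iterative proportional fitting procedures. arXiv:2502.20264.

JONES, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* **15** 880–882.

KOMISARSKI, A. (2017). Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics. *J. Funct. Anal.* **273** 1195–1204.

KOPECKÁ, E. and MÜLLER, V. (2014). A product of three projections. *Studia Math.* **223** 175–186.

KOPECKÁ, E. and PASZKIEWICZ, A. (2017). Strange products of projections. *Israel J. Math.* **219** 271–286.

KOSTIC, V. and SALZO, S. (2021). The method of Bregman projections in deterministic and stochastic convex feasibility problems. arXiv:2101.01704.

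KULLBACK, S. (1968). Probability densities with given marginals. *Ann. Math. Statist.* **39** 1236–1243.

LÉGER, F. (2021). A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.* **84** 1843–1855.

NUTZ, M. and WIESEL, J. (2023). Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm. *Ann. Probab.* **51** 699–722.

PASZKIEWICZ, A. (2012). The Amemiya–Ando conjecture falls. arXiv:1203.3354.

RÜSCHENDORF, L. (1995). Convergence of the iterative proportional fitting procedure. *Ann. Statist.* **23** 1160–1174.

SAKAI, M. (1995). Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.* **59** 109–120.

SIMONS, G. (1977). An unexpected expectation. *Ann. Probab.* **5** 157–158.
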